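\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tp}{^{\top}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ro}{\mathcal{R}^{\circ}}
\newcommand{\MM}{\mathfrak{M}}

\begin{document}
\title{Minimax Data Fusion and Subsampling under\\ Mean-Shift Contamination for Arbitrary Designs}
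\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clean target sample can be supplemented by large external sources whose
responses are shifted, each with probability at most $p<1/2$, by arbitrary
covariate-dependent amounts. We determine how much such sources are worth and
which of their responses should be measured, for arbitrary fixed designs and an
arbitrary quadratic loss. The answer is an optimal design problem for clean
data. For one contrast, a contaminated source is worth the best clean design of
total weight $p^{-2}$ on its rows. In general, the $k$ hardest directions share
a total weight of $kp^{-2}$. The resulting criterion is a lower bound for every
estimator and every adaptive sampling scheme, up to a logarithmic factor that we
show to be sharp. A response-free sampling scheme and a polynomial-time
estimator attain it up to logarithmic factors and the removal of $O(d\log^2N)$
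rows per source, where $d$ is the dimension and $N$ is the external sample size.
A removal of nearly this order is unavoidable. No distributional, incoherence or
eigenvalue condition is placed on the covariates. Consequences include a
design-free bound on the number of responses worth measuring, and explicit
minimax rates under covariate shift and under heavy-tailed covariates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data fusion improves inference for a target population by borrowing from sources
that are larger but less reliable. \citet{wang2025} formulated a version of this
problem in which reliability varies between observations. The target follows a
linear model, and the source follows the same model except that some responses
carry unknown mean shifts. They proposed to subsample the source before fitting,
and they analyzed two rules. Their leverage-based rule minimizes one variance
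term. The bias term in its error bound vanishes only if the shifts become rare
or small. Their error bound for the target-guided rule requires Gaussian
covariates and shifts of order at least $\sqrt{\log N}$. No lower bound is given.

Two questions behind that work therefore remain open. How much can a
contaminated source reduce the error on the target? Which of its rows should be
used? The answers must depend on the design. Subsampling is useful because some
rows are more informative than others, and a source need not resemble the target
in its covariates. A rate for Gaussian covariates, or for the worst design, does
not capture either feature.

In this study, we answer both questions design by design. Let $M(w)$ be the
information matrix of the target together with the source rows, when row $e$
receives weight $w_e\in[0,1]$ and contamination is ignored. Suppose that
$L\beta_0$ is to be estimated, that $r$ source responses may be measured, and
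that response $e$ is shifted with probability at most $p_e$. We show that the
minimax squared error is governed by
\begin{equation}\label{eq:intro}
\cR=\max_k\ \min\Big\{\sum_{i=1}^k\lambda_i\big(LM(w)^{-1}L\tp\big):\
0\le w\le1,\ \sum_ew_e\le r,\ \sum_ep_e^2w_e\le k\Big\},
\end{equation}
where $\lambda_i$ is the $i$-th largest eigenvalue. Contamination thus acts as a
second budget, in which a row costs $p_e^2$ and each estimated direction brings
one unit to spend. Up to logarithmic factors, no procedure does better than
$\cR$. An efficient procedure attains the value that $\cR$ takes after the most
damaging removal of $O(d\log^2N)$ rows per source.

The main difficulty is the upper bound. Shifts are unbounded, so they must be
trimmed against a preliminary fit. On a general design that fit may be poor on
the very rows that matter, and the optimal weights may rest on rows that no
other row can check. Moreover, the usual remainder of order $d$ in the squared
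prediction norm is too large when a single contrast is estimated. We use a fixed
point argument to find good weights under which every row can be checked. We
then construct an estimator whose bias, relative to these weights, has no
dependence on $d$.

Section~\ref{sec:model} reviews earlier work and sets up the problem.
Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:sampling}
develops the sampling probabilities and the estimator for one source, and
Section~\ref{sec:comb} combines these estimators into the final procedure.
Section~\ref{sec:examples} works out examples and Section~\ref{sec:conclusion}
concludes. Proofs are in the supplementary material.

\section{Data Fusion with Contaminated Sources}\label{sec:model}

\subsection{Overview of Optimal Subsampling and Robust Regression}

For clean data, subsampling probabilities have been derived from leverage scores
\citep{ma2015} and from asymptotic variances \citep{wang2018}. \citet{wang2017}
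showed that the A-optimal design with weights in $[0,1]$ describes the minimax
risk under a measurement budget. This is \eqref{eq:intro} with $p_e=0$.
\citet{sacks1978} studied linear estimation under bounded departures from a
linear model, and \citet{juditsky2018} proved the near-optimality of linear
estimators under general quadratic constraints. Recent work on design under
misspecification includes \citet{hu2026} and \citet{kong2026}. For gross errors,
optimal estimators and designs are classical when the dimension is fixed and the
contamination is infinitesimal \citep{huber1983,bickel1984,muller1997}.

The closest non-asymptotic results are the following. \citet{chen2021} gave
polynomial-time estimators for arbitrary designs with randomly located outliers,
up to the breakdown point $1/2$. Their fixed-design bounds concern in-sample
prediction, involve a norm bound on $\beta_0$, and have a contamination term
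that is the same for all designs. \citet{diakonikolas2026} found the minimax
rate $d/N+p^2/\log(e+Np^2/d)$ for Gaussian covariates with covariate-dependent
outlying responses. They also showed that heavier-tailed covariates give faster
rates. Their estimator is not efficient, and they gave evidence that efficient
methods lose the logarithmic gain. \citet{chaudhuri2025} treated unequal
contamination rates in mean estimation and Gaussian-design regression, and
\citet{kotekal2025} solved the univariate location problem under mean shifts.
Symmetric shifts cause no bias and lead to a different theory \citep{dorsi2021}.
We know of no earlier finite-sample characterization of the risk for a given
design and loss, with or without a target sample or a budget.

Our proofs borrow three ideas. The spectral constraint on trimmed rows and its
semidefinite relaxation are from \citet{chen2021}. Hiding a small signal by
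matching characteristic functions is from \citet{cai2010} and
\citet{kotekal2025}. Building a Gaussian prior from a dual solution follows
\citet{juditsky2018}.

\subsection{Problem Setup \& the Design Criterion}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, $A^+$ for the pseudoinverse and $\preceq$ for the positive
semidefinite order. The target index set $\cT$ may be empty. The external index
set $\Xi$ has size $N\ge d\vee20$, and $\Lambda=\log N$. The observations are
\begin{equation}\label{eq:model}
y_t=x_t\tp\beta_0+\eps_t,\quad t\in\cT,\qquad\qquad
y_e=x_e\tp\beta_0+\gamma_e+\eps_e,\quad e\in\Xi,
\end{equation}
where the covariates are arbitrary fixed vectors in $\R^d$. The set $\Xi$ is the
disjoint union of $m$ sources $\Xi_1,\ldots,\Xi_m$.

\begin{assumption}\label{asm:main}
All errors and shifts are independent, and the errors are standard normal. The
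shifts satisfy $\Pr(\gamma_e\ne0)\le p_e$, where $0<p_e\le\bar p<1/2$ and $p_e$
is constant within each source.
\end{assumption}

The law of each $\gamma_e$ is otherwise unrestricted. It may be asymmetric, may
have no moments, and may vary with the covariates and with $\beta_0$. Unless
stated otherwise, the constants $c,C>0$ depend only on $\bar p$.

Let $L\in\R^{q\times d}$ have rank $q$. A \emph{procedure with budget $r$} sees
all covariates and the target responses. It then reads at most $r$ external
responses, possibly sequentially and at random, and outputs an estimate
$\hat\theta$ of $L\beta_0$. A rule that inspects all residuals, such as
target-guided selection, is a procedure with budget $N$. The minimax error is
\[
\MM=\inf\big\{u:\ \text{some procedure has }
\sup\Pr(\|\hat\theta-L\beta_0\|^2>u)\le0.1\big\},
\]
where the supremum is over $\beta_0\in\R^d$ and all shift laws allowed by
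Assumption~\ref{asm:main}.

For $w\in[0,1]^N$, define
\[
G_i(w)=\sum_{e\in\Xi_i}w_ex_ex_e\tp,\qquad
M(w)=\sum_{t\in\cT}x_tx_t\tp+\sum_{i=1}^mG_i(w).
\]
Let $\Phi_k(w)$ be the sum of the $k$ largest eigenvalues of $LM(w)^+L\tp$ if the
rows of $L$ lie in the range of $M(w)$, and let it be infinite otherwise. The
design criterion is
\begin{equation}\label{eq:R}
\cR=\max_{1\le k\le q}\ \min_{w\in\cW_k}\Phi_k(w),\qquad
\cW_k=\Big\{w\in[0,1]^N:\ \sum_ew_e\le r,\ \sum_ep_e^2w_e\le k\Big\}.
\end{equation}
As $k$ runs from $1$ to $q$, the criterion $\Phi_k$ passes from E-optimality to
A-optimality.

For one source with rate $p$ and one contrast $a\tp\beta_0$, there is a more
familiar form. By the Gauss--Markov theorem, $\Phi_1(w)$ is the minimum of
$\sum_tv_t^2+\sum_ev_e^2/w_e$ over all $v$ with $\sum_tv_tx_t+\sum_ev_ex_e=a$.
Taking $w_e=1\wedge\{(r\wedge p^{-2})|v_e|/\sum_{e'}|v_{e'}|\}$ for an upper
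bound, and using the Cauchy--Schwarz inequality for a lower bound, we find that
$\cR$ is within a factor of two of
\[
\min_v\Big\{\|v\|^2+(p^2\vee r^{-1})\Big(\sum_e|v_e|\Big)^2\Big\}.
\]
For $r\ge p^{-2}$, this is the risk of the best linear estimator when every
source mean is wrong by at most $p$. Our results say that unbounded shifts of
probability $p$ cost about the same.

\section{Limits of Data Fusion}\label{sec:lower}

We first show that no choice of rows, weights or estimator can improve on
\eqref{eq:R} by more than a logarithmic factor.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm:main}, for every design with at most $N$ external rows,
every $L$ and every budget $r$,
\[
\MM\ge c\,\Lambda^{-2}\,\cR .
\]
\end{theorem}

The proof gives an interpretation of the criterion. The dual of the design
problem yields a Gaussian prior for $\beta_0$. Rows whose signal under this prior
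is somewhat below $p_e$ can be made uninformative by suitable shifts. The
remaining rows that a procedure can afford always form a design in $\cW_k$, so
they cannot carry more information than the best such design.

The next result shows that the factor $\Lambda^{-2}$ cannot be improved.

\begin{proposition}\label{pro:gauss}
Consider one source with fixed $p\in(0,1/2)$, no target data, $L=I_d$ and $r=N$.
Let the $x_e$ be drawn independently from $\mathcal N(0,I_d)$, where
$\Lambda\le d\le\sqrt N$. With probability tending to one as $N\to\infty$, the
design satisfies $\cR\asymp1$ and $\MM\asymp\Lambda^{-2}$, with constants
depending only on $p$.
\end{proposition}

For unrestricted outlying responses, the corresponding rate is $\Lambda^{-1}$
\citep{diakonikolas2026}. Mean shifts are easier because the Gaussian error is
still added to each outlier.

\section{Data Fusion with Leverage-Constrained Sampling}\label{sec:sampling}

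\subsection{Sampling Probabilities under Data Contamination}

A shifted response can be detected only if other rows predict it. We therefore
restrict the weighted leverage scores within each source. Let $h=c_0\Lambda^{-2}$,
where $c_0>0$ is a sufficiently small constant depending only on $\bar p$, and
require
\begin{equation}\label{eq:lev}
w_ex_ex_e\tp\preceq h\,G_i(w)\qquad\text{for all }i\text{ and all }e\in\Xi_i .
\end{equation}
Equivalently, $h_e(w):=w_ex_e\tp G_i(w)^+x_e\le h$. This is a convex constraint on
the weights, and $w=0$ satisfies it for every design. Let $\Ro$ be the value of
\eqref{eq:R} when \eqref{eq:lev} is added to each $\cW_k$.

The constraint costs no more than the loss of a few rows. For $S\subseteq\Xi$,
let $\cR(S)$ and $\MM(S)$ be the criterion and the minimax error after the rows
in $S$ are removed. Let $\cS$ be the family of sets with at most $d/h$ rows from
each source.

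\begin{proposition}\label{pro:fixed}
For every design, $\cR\le\Ro\le\max_{S\in\cS}\cR(S)$.
\end{proposition}

\citet{cohen2015} showed that down-weighting $d/h$ rows of a given matrix makes
all leverage scores at most $h$. That does not suffice here, because
re-optimizing the design can create new rows of high leverage. We obtain
Proposition~\ref{pro:fixed} from Kakutani's theorem instead.

Often nothing is lost. For example, if each row occurs at least $1/h$ times in
its source, then averaging the weights over copies shows that $\Ro=\cR$. In
general, both $\cR$ and $\Ro$ can be computed before any response is measured.

\begin{remark}\label{rm:delete}
Some removal is necessary. Let the target rows be the $d$ coordinate vectors, let
the source rows be the same vectors multiplied by $A$, and take $L=I_d$, $r=N=d$
and $p$ fixed. The weights $w_e=k/d$ give $\cR(S)\le|S|+d/A^2$. Now let
$\gamma_e=-x_e\tp\beta_0$ with probability $p$. About $pd$ coordinates are then
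observed only through the target, so $\MM\ge cpd$ for large $d$ and every $A$.
Hence an upper bound in terms of $\cR(S)$ must allow $|S|$ of order $d$, up to
logarithmic factors.
\end{remark}

Given weights that satisfy \eqref{eq:lev}, we use Poisson sampling with
probabilities
\begin{equation}\label{eq:pi}
\pi_e=w_e\vee\frac{h_e(w)}{h}\ \le1 .
\end{equation}
The first term supplies the information that the design calls for. The second
supplies the redundancy needed to check the sampled rows, and it adds at most
$d/h$ rows per source in expectation. Neither term depends on the responses.

\subsection{The Estimator for One Source}

Fix a source with rate $p$ and weights satisfying \eqref{eq:lev}, and write
$G=G_i(w)$. We construct a robust substitute $\hat g$ for the weighted least
squares statistic $\sum_ew_ex_ey_e$. If $G=0$, we set $\hat g=0$. Otherwise we
drop the rows with $w_e=0$ and replace $x_e$ by $(G^+)^{1/2}x_e$. All vectors in
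this subsection then lie in the range of $G$, the parameter is
$\beta=G^{1/2}\beta_0$, and $\sum_ew_ex_ex_e\tp=I$. Set
\[
C_0=600,\quad \kappa=\tfrac1{16}\wedge\tfrac{1-2\bar p}{6},\quad
T=\lceil\log_2N\rceil,\quad f_0=\cdots=f_{T-1}=\tfrac1{2T},\quad f_T=\tfrac12 .
\]
Independently for each row, we assign it to fold $I_\ell$ with probability
$f_\ell\pi_e$, for $0\le\ell\le T$, and leave it unread with probability
$1-\pi_e$. For $e\in I_\ell$, put $v_e=w_e/(f_\ell\pi_e)$, and let
$\hat G_\ell=\sum_{e\in I_\ell}v_ex_ex_e\tp$.

Fold $I_0$ gives an initial fit, through a compact form of the relaxation in
\citet{chen2021}. A polynomial $f(b)$ of degree at most two equals
$(1,b\tp)F(1,b\tp)\tp$ for a unique symmetric matrix $F$. For a symmetric matrix
$Z$, write $Z[f]=\tr(ZF)$. We seek matrices $Z$ and $Z_e$, $e\in I_0$, such that
\begin{equation}\label{eq:init}
\begin{gathered}
Z[1]=1,\qquad 0\preceq Z_e\preceq Z,\qquad
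(Z-Z_e)\big[(y_e-x_e\tp b)^2\big]\le C_0\Lambda,\\
\sum_{e\in I_0}v_eZ_e\big[\{x_e\tp(b-b')\}^2\big]\le(p+\kappa)\,Z\big[\|b-b'\|^2\big]
\quad\text{for all }b'.
\end{gathered}
\end{equation}
The last line states that a quadratic polynomial in $b'$ is nonnegative, so it is
a single linear matrix inequality.

The other folds refine this fit. Let $\psi_\tau(z)=(-\tau)\vee(z\wedge\tau)$ be
Huber's score.

\begin{algorithm}[H]
\caption{Robust fit on one source}\label{alg:one}
\begin{algorithmic}[1]
\STATE Draw the folds. If $\|\hat G_\ell-I\|>\kappa$ for some $\ell$, return $\hat g=0$.
\STATE Let $b_0=Z[b]$, coordinatewise, for a solution of \eqref{eq:init}. Let
$b_0=0$ if there is none.
\STATE If $p>1/16$, return $\hat g=G^{1/2}b_0$. Otherwise set $\Sigma_0=0$.
\FOR{$\ell=1,\ldots,T$}
\STATE For $e\in I_\ell$, compute
\[
\tau_e=\{C_0\Lambda(1+x_e\tp\Sigma_{\ell-1}x_e)\}^{1/2},\qquad
R_e=y_e-x_e\tp b_{\ell-1},\qquad s_e=R_e-\psi_{\tau_e}(R_e).
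\]
\STATE Choose $u\in[0,1]^{I_\ell}$ to minimize $\sum_{e\in I_\ell}v_e(1-u_e)s_e^2$
subject to $\sum_{e\in I_\ell}v_eu_ex_ex_e\tp\preceq I/8$.
\STATE Update
\[
b_\ell=b_{\ell-1}+\hat G_\ell^{-1}\sum_{e\in I_\ell}v_ex_e(R_e-u_es_e),\qquad
\Sigma_\ell=\hat G_\ell^{-1}\Big(\sum_{e\in I_\ell}v_e^2\tau_e^2x_ex_e\tp\Big)\hat G_\ell^{-1}.
\]
\ENDFOR
\STATE Return $\hat g=G^{1/2}b_T$.
\end{algorithmic}
\end{algorithm}

Here $s_e$ is the soft-thresholding estimate of the shift used by
\citet{she2011} and \citet{wang2025}. Algorithm~\ref{alg:one} departs from their
iteration in two main ways. It subtracts $s_e$ only on rows that together hold at
most one eighth of the information in any direction, so that a large error of the
current fit is not mistaken for a group of outliers. It also adapts the threshold
of each row to the noise of the current fit at that row.

\subsection{Theoretical Analysis}

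\begin{theorem}\label{thm:one}
Under Assumption~\ref{asm:main}, let $w\in[0,1]^N$ satisfy \eqref{eq:lev}. The
output of Algorithm~\ref{alg:one} on source $\Xi_i$ can be written as
$\hat g=G\beta_0+G^{1/2}(\zeta+\rho)$, where
\[
\Exp\zeta=0,\qquad \Exp\zeta\zeta\tp\preceq C\Lambda I,\qquad
\Exp\big(\|\rho\|^21_{\cG}\big)\le C\Lambda(p^2+N^{-2})\sum_{e\in\Xi_i}w_e
\]
for an event $\cG$ with $\Pr(\cG)\ge1-N^{-5}$. The vector $\zeta$ depends only on
the errors, shifts and fold assignments of this source.
\end{theorem}

These are the bounds that weighted least squares would satisfy if every shift
were at most $\sqrt\Lambda$ in absolute value. The variance bound holds in each
direction, and the bound on $\rho$ contains no term in $d$. This is why one
estimator can serve for a single contrast as well as for prediction.

\section{Combined Estimator \& Computational Issues}\label{sec:comb}

\subsection{Combined Estimator}

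Different values of $k$ in \eqref{eq:R} call for different designs. We fit one
estimator for each dyadic $k$ and use it on a subspace of dimension at most $2k$.
Let $J=1+\lfloor\log_2q\rfloor$.

\begin{algorithm}[H]
\caption{Data fusion}\label{alg:all}
\begin{algorithmic}[1]
\FOR{$j=0,\ldots,J-1$}
\STATE Minimize $\Phi_{2^j}$ over $\cW_{2^j}$ subject to \eqref{eq:lev}. Let
$w^{(j)}$ be the minimizer divided by $4J$. Put $M_j=M(w^{(j)})$ and
$V_j=LM_j^+L\tp$.
\STATE Run Algorithm~\ref{alg:one} with $w^{(j)}$ on each source, with fresh
folds, to obtain $\hat g_1,\ldots,\hat g_m$.
\STATE Set $\hat\theta_j=LM_j^+(\sum_{t\in\cT}x_ty_t+\sum_i\hat g_i)$.
\ENDFOR
\STATE Let $\cU_0=\{0\}$ and $\cU_J=\R^q$. For $0<j<J$, let $\cU_j$ be spanned by
$\cU_{j-1}$ and the leading $2^j$ eigenvectors of $V_j$.
\STATE Return $\hat\theta=\sum_{j=0}^{J-1}P_j\hat\theta_j$, where $P_j$ is the
orthogonal projection onto $\cU_{j+1}\cap\cU_j^\perp$.
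\end{algorithmic}
\end{algorithm}

All folds are drawn in advance. If they contain more than $r$ distinct rows, we
read nothing and return zero.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:main}, suppose that $r\ge N\wedge(4Jmd/h)$ and
$\Ro<\infty$. For every $\beta_0$ and all admissible shift laws, there is an event
$\cG$ with $\Pr(\cG)\ge1-N^{-2}$ such that
\[
\Exp\big(\|\hat\theta-L\beta_0\|^21_{\cG}\big)\le C\Lambda J^2\,\Ro .
\]
Consequently, for every design and every such budget,
\[
c\,\Lambda^{-2}\,\cR\ \le\ \MM\ \le\ C\Lambda J^2\,\Ro\ \le\
C\Lambda J^2\max_{S\in\cS}\cR(S).
\]
\end{theorem}

For a single contrast, $J=1$. Since $w=0$ is always allowed, $\Ro$ never exceeds
the risk of least squares on the target alone. The following corollary compares
Algorithm~\ref{alg:all} directly with all other procedures.

\begin{corollary}\label{cor:sat}
Under the conditions of Theorem~\ref{thm:upper}, with probability at least $0.9$,
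\[
\|\hat\theta-L\beta_0\|^2\le C\Lambda^3J^2\max_{S\in\cS}\MM(S).
\]
However large $r$ is, the expected number of external responses read is at most
$q/\min_ep_e^2+Jmd/h$.
\end{corollary}

Corollary~\ref{cor:sat} gives a general reason to subsample a contaminated
source. For one source and one contrast, $p^{-2}+O(d\log^2N)$ responses, chosen
from the covariates alone, are nearly as useful as all $N$ of them. Apart from
logarithmic factors and the removed rows, nothing more is gained by inspecting
residuals, by sampling sequentially or by using unlimited computation.

The restriction $\bar p<1/2$ is necessary. Take $d=1$, one target row equal to
$1$, at least $1/h$ source rows equal to $A$, and $p=1/2$. The values $\beta_0=0$
and $\beta_0=1$ can then produce the same source distribution. Thus $\MM\ge1/4$,
whereas $\Ro\le A^{-2}$.

\subsection{Computational Issues}

The design step is a semidefinite program. It minimizes the sum of the $k$
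largest eigenvalues of $V$ subject to $w\in\cW_k$, \eqref{eq:lev} and
$\left(\begin{smallmatrix}M(w)&L\tp\\L&V\end{smallmatrix}\right)\succeq0$.
Problem \eqref{eq:init} and the choice of $u$ are also semidefinite programs.
Algorithm~\ref{alg:all} solves $O(mJ\Lambda)$ such programs, each of polynomial
size. By polynomial time we mean this count, with the usual convention that the
programs are solved exactly.

Row-specific rates can be reduced to $m=O(\Lambda)$ sources. Round each $p_e$ up
to the grid $\{\bar p2^{-i}:0\le i\le T\}$. If $w\in\cW_k$ before rounding, then
$w/5\in\cW_k$ afterwards, so each $\cR(S)$ grows by a factor of at most five.

An unknown rate can be handled by the method of \citet{lepskii1990}. Let $m=1$
and $r=N$. Run Algorithm~\ref{alg:all} at each point of the same grid, and put a
ball of squared radius $C\Lambda^2J^2\Ro$ around each output. By Markov's
inequality, with probability at least $0.9$ every ball whose grid value is at
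least $p$ contains $L\beta_0$. Intersect the balls in decreasing order of the
rate, and return a point of the last nonempty intersection. This costs one more
factor of $\Lambda$.

\section{Examples}\label{sec:examples}

The criterion can be evaluated explicitly for standard random designs. We write
$\approx$ for equality up to constants and powers of $\Lambda$.

\begin{corollary}\label{cor:examples}
Consider one source with rate $p$. Let $\sum_{t\in\cT}x_tx_t\tp=nI_d$ with
$n\ge0$, let $L=I_d$ and $Cd\Lambda^3\le r\le N$, and put $n_k=r\wedge(k/p^2)$.
If the source rows are drawn independently, the following hold with probability
tending to one as $N\to\infty$.
\begin{enumerate}[(I)]
\item If $x_e$ is centered Gaussian with covariance eigenvalues
$0<\mu_1\le\cdots\le\mu_d$, then
\[
\MM\approx\sum_{k=1}^d\frac1{n+\mu_kn_k}.
\]
\item If $x_e$ has the standard multivariate $t$ distribution with fixed $\nu>2$
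degrees of freedom, then, with constants that may depend on $\nu$,
\[
\MM\approx\frac{d}{n+n_d^{1-2/\nu}N^{2/\nu}}.
\]
\end{enumerate}
In both cases, Algorithm~\ref{alg:all} attains the rate.
\end{corollary}

Part (I) allows an arbitrary change of covariance between target and source. The
direction that is $k$-th worst covered by the source has an effective source
sample size of $r\wedge(k/p^2)$. Contamination therefore does the most harm where
the source is already weakest.

Part (II) includes the $t_3$ covariates in the simulations of \citet{wang2025}.
For fixed $p$, the squared error is about $\min\{d/n,(d/N)^{2/3}\}$. It decays
polynomially in $N$ even though a fixed fraction of the responses is shifted and
only $O(d\Lambda^3)$ responses are read. The gain comes from choosing rows of
large norm in a large pool.

\section{Conclusion}\label{sec:conclusion}

We have reduced robust data fusion on an arbitrary design to a family of optimal
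design problems for clean data. The reduction gives a computable lower bound,
sampling probabilities that account for both bias and variance, and an efficient
estimator that nearly attains the bound.

The characterization is not exact. The logarithmic factor in the lower bound is
sharp, but we do not claim this for the upper bound. On designs dominated by a
few rows, such as the one in Remark~\ref{rm:delete}, $\cR$ and $\Ro$ can be far
apart. We have also assumed clean covariates, a known noise level and
independently located outliers. It would be useful to know whether a similar
criterion holds for generalized linear models, or for $p\ge1/2$ when the shifts
have a known sign.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Supplementary Material}

\subsection{Mathematical Details of Section~\ref{sec:lower}}

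\subsubsection{Lemmas for the proofs}

\begin{lemma}\label{lem:dual}
The function $\Phi_k$ is convex and lower semicontinuous. If
$0<\phi<\min_{\cW_k}\Phi_k$, then there are $F\in\R^{d\times(d+q)}$ and
$Y\in\R^{q\times(d+q)}$ such that
\[
\|Y\|\le1,\qquad\|Y\|_F^2\le k,\qquad\tr(Y\tp LF)=\phi,\qquad
\max_{w\in\cW_k}\tr\{F\tp M(w)F\}\le\phi .
\]
\end{lemma}

\begin{proof}
Maximizing first over $F$ and then applying Ky Fan's maximum principle gives
\[
\Phi_k(w)=\sup_{F;\ \|Y\|\le1,\ \|Y\|_F^2\le k}
\big[2\tr(Y\tp LF)-\tr\{F\tp M(w)F\}\big].
\]
Both sides are infinite when a row of $L$ is outside the range of $M(w)$. Thus
$\Phi_k$ is a supremum of affine functions, which proves the first claim.

The objective is linear in the matrix
$\left(\begin{smallmatrix}FF\tp&FY\tp\\YF\tp&YY\tp\end{smallmatrix}\right)$. This
matrix ranges over a convex set, namely the positive semidefinite matrices whose
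lower right block has norm at most one and trace at most $k$. Since $\cW_k$ is
compact and convex, Sion's minimax theorem lets us exchange the minimum over $w$
with the supremum. Hence there are $F$ and $Y$ with $2A-B\ge\phi$, where
$A=\tr(Y\tp LF)$ and $B=\max_{\cW_k}\tr\{F\tp M(w)F\}$. Then $A\ge(\phi+B)/2>0$
and $A^2\ge\phi B$. Replacing $F$ by $\phi F/A$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:hide}
There is an absolute constant $c_1>0$ with the following property. For each
$p\in(0,1)$ there is a law $Q_p$ such that, whenever
$|\theta|\le c_1p/\sqrt\Lambda$, some shift $\gamma$ with $\Pr(\gamma\ne0)\le p$
makes the law of $\theta+\gamma+\eps$ lie within total variation distance
$N^{-2}$ of $Q_p$. Here $\eps$ is standard normal and independent of $\gamma$.
\end{lemma}

\begin{proof}
Fix a real Schwartz function $K$ whose Fourier transform $\hat K$ equals one on
$[-1,1]$. Put $\bar K(x)=\sup_{|z|\le1}|K'(x+z)|$ and $A=\int\bar K$. For
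$\Omega\ge1$, let $K_\Omega(x)=\Omega K(\Omega x)$ and
\[
g_\theta(x)=\frac{\Omega\bar K(\Omega x)}{A}
-\frac{1-p}{p}\{K_\Omega(x-\theta)-K_\Omega(x)\}.
\]
This function integrates to one. By the mean value theorem, it is nonnegative
when $\Omega|\theta|\le1\wedge(p/A)$. Let $\theta+\gamma$ equal $\theta$ with
probability $1-p$, and let it have density $g_\theta$ otherwise. Define $Q_p$ as
the law of $\theta+\gamma+\eps$ at $\theta=0$.

Let $\varphi$ be the standard normal density and $D=\varphi-\varphi*K_\Omega$.
The densities at $\theta$ and at zero differ by $(1-p)\{D(\cdot-\theta)-D\}$, so
the total variation distance is at most $\|D\|_{L^1}$. The transform
$\hat D(\omega)=e^{-\omega^2/2}\{1-\hat K(\omega/\Omega)\}$ vanishes on
$[-\Omega,\Omega]$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|D\|_{L^1}\le C(\|\hat D\|_{L^2}+\|\hat D'\|_{L^2})\le Ce^{-\Omega^2/4}.
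\]
It remains to take $\Omega$ to be a large absolute multiple of $\sqrt\Lambda$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $k$ and $0<\phi<\min_{\cW_k}\Phi_k$, and take $F$ and $Y$ from
Lemma~\ref{lem:dual}. Call a row $e$ \emph{visible} if
$\|F\tp x_e\|^2>\phi p_e^2/k$, and \emph{hidden} otherwise.

Let $E$ be any set of at most $r$ visible rows. If $\sum_{e\in E}p_e^2>k$, then
$w=k1_E/\sum_{e\in E}p_e^2$ lies in $\cW_k$ and has
$\sum_ew_e\|F\tp x_e\|^2>\phi$. This contradicts Lemma~\ref{lem:dual}. Hence
$1_E\in\cW_k$, and
\begin{equation}\label{eq:visible}
\tr\{F\tp M(1_E)F\}\le\phi .
\end{equation}

Let $c_2=1\wedge(c_1/3)^2$ and $a=c_2k/(\phi\Lambda^2)$. Draw
$\beta_0=\sqrt aFz$ with $z$ standard normal. For a hidden row, $x_e\tp\beta_0$
has standard deviation at most $c_1p_e/(3\Lambda)$. Therefore, with probability at
least $1-2N^{-7/2}$, all hidden rows satisfy
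$|x_e\tp\beta_0|\le c_1p_e/\sqrt\Lambda$. For such $\beta_0$, give the hidden rows
the shifts of Lemma~\ref{lem:hide}. Set all other shifts to zero. The joint law
of $\beta_0$ and all responses is then within total variation distance
$N^{-1}+2N^{-7/2}<0.06$ of an ideal law. Under the ideal law, the hidden
responses are drawn from $Q_{p_e}$ independently of everything else.

Run any procedure under the ideal law, and let $E$ be the set of visible rows it
reads. Its choices depend only on earlier observations and on its own randomness,
so they do not affect the likelihood of $z$. The posterior of $z$ is therefore
Gaussian with precision $H=I+aF\tp M(1_E)F$. By the Cauchy--Schwarz inequality
and \eqref{eq:visible}, the trace of the posterior covariance of $L\beta_0$ is
\[
a\tr(LFH^{-1}F\tp L\tp)\ \ge\ \frac{a\{\tr(Y\tp LF)\}^2}{\tr(YHY\tp)}
\ \ge\ \frac{a\phi^2}{k+a\phi}\ \ge\ \frac{c_2\phi}{2\Lambda^2}.
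\]
A Gaussian vector $\xi$ with any mean and with covariance of trace one satisfies
$\Exp e^{-25\|\xi\|^2}\le51^{-1/2}$. By Markov's inequality,
$\Pr(\|\xi\|^2\le1/50)<1/4$. Thus the squared error exceeds
$c_2\phi/(100\Lambda^2)$ with probability at least $3/4$ under the ideal law, and
with probability at least $0.69$ under the actual law. This gives
$\MM\ge c_2\phi/(100\Lambda^2)$. Let $\phi$ increase to $\min_{\cW_k}\Phi_k$ and
maximize over $k$.
\end{proof}

Proposition~\ref{pro:gauss} is proved in Section~\ref{sec:prf-examples}.

\subsection{Mathematical Details of Section~\ref{sec:sampling}}

\subsubsection{Proof of Proposition~\ref{pro:fixed}}

\begin{proof}
The first inequality is immediate. For the second, assume that
$\phi=\max_{S\in\cS}\cR(S)$ is finite, and fix $k$. By Lemma~\ref{lem:dual}, the
set $\mathcal K=\{w\in\cW_k:\Phi_k(w)\le\phi\}$ is nonempty, compact and convex.
For $w\in\mathcal K$, define
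\[
S(w)=\{e:h_e(w)>h\},\qquad
\Gamma(w)=\{w'\in\mathcal K:\ w'_e=0\text{ for all }e\in S(w)\}.
\]
The leverage scores within each source sum to at most $d$, so $S(w)\in\cS$. By
the choice of $\phi$, the convex set $\Gamma(w)$ is nonempty.

A row $e\in\Xi_i$ belongs to $S(w)$ exactly when
$w_e(x_e\tp b)^2>h\,b\tp G_i(w)b$ for some $b$. This is an open condition on $w$.
Thus, if $w^{(n)}\to w$, then $S(w)\subseteq S(w^{(n)})$ for all large $n$. It
follows that $\Gamma$ has a closed graph.

Kakutani's fixed point theorem now gives a point $w\in\Gamma(w)$. Every
$e\in S(w)$ then has $w_e=0$, and hence $h_e(w)=0$. So $S(w)$ is empty, and $w$
satisfies both \eqref{eq:lev} and $\Phi_k(w)\le\phi$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:one}}

We use two standard facts. First, if $a_e\ge0$ and
$\sum_ea_ex_ex_e\tp\preceq\eta I$, the Cauchy--Schwarz inequality gives, for all
real $z_e$,
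\begin{equation}\label{eq:cs}
\Big\|\sum_ea_ez_ex_e\Big\|^2\le\eta\sum_ea_ez_e^2 .
\end{equation}
Second, let $A$ be a sum of independent positive semidefinite matrices of
dimension at most $d$ and norm at most $\sigma$, and suppose $\Exp A\preceq I$.
The matrix Bernstein inequality \citep[Theorem~1.4]{tropp2012} gives
\begin{equation}\label{eq:bern}
\Pr(\|A-\Exp A\|>\kappa)\le2d\exp\{-\kappa^2/(3\sigma)\},\qquad0<\kappa\le1 .
\end{equation}

\begin{proof}
Write $\delta_e=1\{\gamma_e\ne0\}$, $W=\sum_{e\in\Xi_i}w_e$ and
$W_\ell=\sum_{e\in I_\ell}v_e$, so that $\Exp W_\ell=W$. We have $T\le2\Lambda$.
By \eqref{eq:pi}, every $e\in I_\ell$ satisfies
\begin{equation}\label{eq:v}
f_\ell v_e\le1,\qquad f_\ell v_e\|x_e\|^2\le h,\qquad
v_e\|x_e\|^2\le2Th\le4c_0/\Lambda .
\end{equation}

\emph{Step 1: the folds.} Let $\cG_0$ be the event that
$\|\hat G_\ell-I\|\le\kappa$ for all $\ell$. Let $\cG_1$ be the event that
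\begin{equation}\label{eq:out}
\sum_{e\in I_\ell}\delta_ev_ex_ex_e\tp\preceq(p+\kappa)I\qquad\text{for all }\ell .
\end{equation}
We have $\Exp\hat G_\ell=I$, and the left side of \eqref{eq:out} has expectation
at most $pI$. By \eqref{eq:bern} and \eqref{eq:v}, for small enough $c_0$ the
event $\cG_0\cap\cG_1$ has probability at least $1-N^{-6}$. We also take
$c_0\le1/(32C_0)$. Let $\cG_2$ be the event that
$|\eps_e|\le\sqrt{C_0\Lambda}/2$ for all $e$. It has probability at least
$1-N^{-6}$.

The event $\cG_0$ depends only on the fold assignments. Off $\cG_0$ we set
$\zeta=0$, and from now on we work on $\cG_0$.

\emph{Step 2: the initial fit.} On $\cG_1\cap\cG_2$, the matrices
$Z=(1,\beta\tp)\tp(1,\beta\tp)$ and $Z_e=\delta_eZ$ satisfy \eqref{eq:init}. Take
any solution, and put $D=Z[\|b-\beta\|^2]$ and $Q_e(b)=\{x_e\tp(b-\beta)\}^2$. A
positive semidefinite matrix assigns a nonnegative value to every nonnegative
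quadratic polynomial. Therefore
\[
(1-\kappa)D\le\sum_{e\in I_0}v_eZ[Q_e]
\le\sum_{e\in I_0}v_e\big\{\delta_eZ[Q_e]+Z_e[Q_e]+(1-\delta_e)(Z-Z_e)[Q_e]\big\}.
\]
Each of the first two terms sums to at most $(p+\kappa)D$, by \eqref{eq:out} and
by \eqref{eq:init} with $b'=\beta$. If $\delta_e=0$, then
$Q_e(b)\le2(y_e-x_e\tp b)^2+2\eps_e^2$. Since $(Z-Z_e)[1]\le1$, the third term
sums to at most $3C_0\Lambda W_0$. Now $1-2p-3\kappa\ge(1-2\bar p)/2$, and
$D=Z[\|b-b_0\|^2]+\|b_0-\beta\|^2$. Hence
\begin{equation}\label{eq:b0}
\|b_0-\beta\|^2\le D\le C\Lambda W_0 .
\end{equation}
If $p>1/16$, the theorem follows with $\zeta=0$ and $\rho=b_0-\beta$. Assume
henceforth that $p\le1/16$, so that $p+\kappa\le1/8$.

\emph{Step 3: the thresholds.} These depend only on the fold assignments. For
$\ell\ge1$, put
\[
A_\ell=\max_{e\in I_\ell}f_\ell v_e\tau_e^2,\qquad
B_\ell=\sum_{e\in I_\ell}v_e\tau_e^2,
\]
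and let $A_0=B_0=0$. The definition of $\Sigma_\ell$ and \eqref{eq:v} give
$\|\Sigma_\ell\|\le2A_\ell/f_\ell\le4TA_\ell$ and $\tr\Sigma_\ell\le4ThB_\ell$.
Since $8ThC_0\Lambda\le16c_0C_0\le1/2$, we obtain
\begin{align*}
A_{\ell+1}&\le C_0\Lambda(1+h\|\Sigma_\ell\|)\le C_0\Lambda+A_\ell/2,\\
B_{\ell+1}&=C_0\Lambda\{W_{\ell+1}+\tr(\hat G_{\ell+1}\Sigma_\ell)\}
\le C_0\Lambda W_{\ell+1}+B_\ell/2 .
\end{align*}
Because $f_T=1/2$, it follows that
\begin{equation}\label{eq:AB}
\|\Sigma_T\|\le8C_0\Lambda,\qquad\Exp(B_\ell1_{\cG_0})\le2C_0\Lambda W .
\end{equation}

\emph{Step 4: the noise.} We split $b_\ell-\beta=\zeta_\ell+\rho_\ell$
recursively, starting from $\zeta_0=0$. Let $\cF_\ell$ be generated by the fold
assignments and by the errors and shifts in $I_0,\ldots,I_\ell$. For $\ell\ge1$
and $e\in I_\ell$, define
\[
\xi_e=(1-\delta_e)\eps_e
+\delta_e\{\psi_{\tau_e}(x_e\tp\zeta_{\ell-1})+\psi_{\tau_e}(R_e)\},\qquad
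\bar\xi_e=\Exp(\xi_e\mid\cF_{\ell-1}),
\]
and set
\[
\zeta_\ell=\hat G_\ell^{-1}\sum_{e\in I_\ell}v_ex_e(\xi_e-\bar\xi_e).
\]
Given $\cF_{\ell-1}$, the variables $\xi_e$, $e\in I_\ell$, are independent. The
first part of $\xi_e$ has mean zero and is sub-Gaussian with variance proxy one.
The second part is at most $2\tau_e\delta_e$ in absolute value. Hence
$|\bar\xi_e|\le2p\tau_e$, and $\xi_e-\bar\xi_e$ is sub-Gaussian with variance
proxy $(1+2\tau_e)^2\le9\tau_e^2$.

So $\zeta_\ell$ is conditionally centered, and $x\tp\zeta_\ell$ is conditionally
sub-Gaussian with variance proxy $9x\tp\Sigma_\ell x$ for every $x$. By
\eqref{eq:AB}, the vector $\zeta=\zeta_T$ satisfies the first two claims. Let
$\cG_3$ be the event that $|x_e\tp\zeta_{\ell-1}|\le\tau_e/2$ for all $\ell\ge1$
and $e\in I_\ell$. It fails with probability at most
$2N\exp(-C_0\Lambda/72)\le N^{-6}$. The event
$\cG=\cG_0\cap\cG_1\cap\cG_2\cap\cG_3$ therefore has probability at least
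$1-N^{-5}$.

\emph{Step 5: contraction of the remainder.} Work on $\cG$, with all sums over
$e\in I_\ell$. The update in Algorithm~\ref{alg:one} gives
\[
\hat G_\ell(b_\ell-\beta)=\sum v_ex_e\{x_e\tp(b_{\ell-1}-\beta)+R_e-u_es_e\}.
\]
The expression in braces equals $\xi_e-u_es_e$ when $\delta_e=0$. It equals
$\xi_e+x_e\tp\rho_{\ell-1}+(1-u_e)s_e$ when $\delta_e=1$. Thus
\begin{equation}\label{eq:four}
\hat G_\ell\rho_\ell=\sum v_ex_e\big\{\bar\xi_e+\delta_ex_e\tp\rho_{\ell-1}
-(1-\delta_e)u_es_e+\delta_e(1-u_e)s_e\big\}.
\end{equation}
If $\delta_e=0$, then $R_e=(\eps_e-x_e\tp\zeta_{\ell-1})-x_e\tp\rho_{\ell-1}$, and
the term in parentheses is at most $\tau_e$ in absolute value. So
$|s_e|\le|x_e\tp\rho_{\ell-1}|$ for these rows. By \eqref{eq:out}, the vector
$(\delta_e)$ is feasible in the program that defines $u$. Comparing the two
objective values, and then using the constraint on $u$, we get
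\[
\sum v_e\delta_e(1-u_e)s_e^2\ \le\ \sum v_e(1-\delta_e)u_es_e^2
\ \le\ \|\rho_{\ell-1}\|^2/8 .
\]
By \eqref{eq:cs} with $\eta=1/8$, each of the last two terms in \eqref{eq:four}
contributes a vector of norm at most $\|\rho_{\ell-1}\|/8$. The same holds for
the second term, by \eqref{eq:out}. The first term contributes at most
$2p\{(1+\kappa)B_\ell\}^{1/2}$. Since $\|\hat G_\ell^{-1}\|\le16/15$,
\[
\|\rho_\ell\|\le\tfrac12\|\rho_{\ell-1}\|+3p\sqrt{B_\ell}.
\]
Iterating gives
$\|\rho_T\|\le N^{-1}\|\rho_0\|+3p\sum_{\ell=1}^T2^{\ell-T}\sqrt{B_\ell}$.
Minkowski's inequality, \eqref{eq:b0} and \eqref{eq:AB} yield the last claim for
$\rho=\rho_T$.
\end{proof}

\subsection{Mathematical Details of Section~\ref{sec:comb}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Scaling the weights preserves \eqref{eq:lev}, so Theorem~\ref{thm:one} applies to
each of the $mJ\le N^2$ runs of Algorithm~\ref{alg:one}. If $r\ge N$, the budget
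cannot be exceeded. Otherwise, the total number of selections is a sum of
independent Bernoulli variables with mean at most $r/4+Jmd/h\le r/2$. By
Chernoff's inequality, it exceeds $r$ with probability at most
$e^{-r/6}\le N^{-3}$. Let $\cG$ be the event that the budget is respected and
that the events of Theorem~\ref{thm:one} hold in all runs. Then
$\Pr(\cG)\ge1-N^{-2}$.

Fix $j$, and write $G_i=G_i(w^{(j)})$. Since $LM_j^+M_j=L$,
\[
\hat\theta_j-L\beta_0
=LM_j^+\Big(\sum_{t\in\cT}x_t\eps_t+\sum_iG_i^{1/2}\zeta_i\Big)
+LM_j^+\sum_iG_i^{1/2}\rho_i .
\]
The summands in the first term are independent and centered, so its covariance is
at most $C\Lambda V_j$. For the second term, $\sum_iG_i\preceq M_j$ implies
$\|(M_j^+)^{1/2}\sum_iG_i^{1/2}\rho_i\|^2\le\sum_i\|\rho_i\|^2$. Also,
\[
\Exp\Big(1_{\cG}\sum_i\|\rho_i\|^2\Big)
\le C\Lambda\sum_e(p_e^2+N^{-2})w_e^{(j)}\le C\Lambda2^j .
\]
Therefore
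\begin{equation}\label{eq:level}
\Exp\big\{\|P_j(\hat\theta_j-L\beta_0)\|^21_{\cG}\big\}
\le C\Lambda\big\{\tr(P_jV_jP_j)+2^j\|P_jV_jP_j\|\big\}.
\end{equation}

The rank of $P_j$ is at most $2^{j+1}$. For $j\ge1$, its range is orthogonal to
the leading $2^j$ eigenvectors of $V_j$. For $j=0$, we have
$\|V_0\|=\Phi_1(w^{(0)})$. In both cases,
\[
2^j\|P_jV_jP_j\|\le\Phi_{2^j}(w^{(j)})\le4J\Ro ,
\]
where the last step uses $M\{w/(4J)\}\succeq M(w)/(4J)$. So \eqref{eq:level} is
at most $C\Lambda J\Ro$. The $P_j$ are mutually orthogonal and sum to the
identity, so summing over $j$ proves the first claim. Markov's inequality,
Theorem~\ref{thm:lower} and Proposition~\ref{pro:fixed} give the second, whose
upper bounds are trivial when $\Ro=\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sat}}]
Theorem~\ref{thm:lower}, applied after removing $S$, gives
$\cR(S)\le C\Lambda^2\MM(S)$. Together with Theorem~\ref{thm:upper} and Markov's
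inequality, this proves the error bound. At level $j$, the expected number of
sampled rows is at most
$\sum_ew_e^{(j)}+md/h\le2^j/(4J\min_ep_e^2)+md/h$. Summing over $j$ and using
$2^J\le2q$ completes the proof.
\end{proof}

\subsection{Mathematical Details of Section~\ref{sec:examples} and
Proposition~\ref{pro:gauss}}\label{sec:prf-examples}

Let $z_1,\ldots,z_N$ be independent standard normal vectors in $\R^d$. Let $E$ be
an index set of size at least $C_1d\Lambda^3$ that is independent of them, where
$C_1$ is a large constant. With probability tending to one,
\begin{equation}\label{eq:z}
\max_{e,j}z_{ej}^2\le C\Lambda,\qquad\max_e\|z_e\|^2\le C(d+\Lambda),\qquad
\sum_{e\in E}z_ez_e\tp\succeq\frac{|E|}{2}I .
\end{equation}
On this event, the leverage scores of $\{z_e:e\in E\}$ are at most $h$.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:examples}}]
By Theorem~\ref{thm:upper}, it suffices to bound $\Ro$ from above and $\cR$ from
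below.

(I) After a rotation, $x_{ej}=\sqrt{\mu_j}z_{ej}$. The weights $w_e=n_k/N$ lie in
$\cW_k$ and satisfy \eqref{eq:lev}. They give
$\Phi_k(w)\le\sum_{j\le k}(n+\mu_jn_k/2)^{-1}\le2\sum_{j\le d}(n+\mu_jn_j)^{-1}$.
Conversely, every $w\in\cW_k$ satisfies
\[
\Phi_k(w)\ge\sum_{j\le k}\frac1{M(w)_{jj}}\ge\frac{k}{n+C\Lambda\mu_kn_k}.
\]
The claim follows because $\sum_{k\le d}a_k\le(1+\log d)\max_kka_k$ for
nonnegative $a_k$.

(II) Write $x_e=a_ez_e$, where the $a_e$ are independent of the $z_e$ and
$\Pr(a_e^2>u)\asymp u^{-\nu/2}$ for $u\ge1$. Put $u_0=(N/n_d)^{2/\nu}$. Every
$w\in\cW_d$ satisfies $\sum_ew_ea_e^2\le n_du_0+\sum_e(a_e^2-u_0)_+$, and the
right side has expectation at most $Cn_du_0$. By Markov's inequality and
\eqref{eq:z}, with probability tending to one, all such $w$ satisfy
\[
\Phi_d(w)\ge\frac{d^2}{\tr M(w)}\ge\frac{d}{n+C\Lambda^2n_du_0}.
\]

For the upper bound, let $E$ index the
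$n'=\lfloor n_d/2\rfloor\vee\lceil C_1d\Lambda^3\rceil$ largest values of $a_e$,
and let $a_*$ be the smallest of them. We have $n'\le N/2$ and
$n_d/3\le n'\le C\Lambda^3n_d$. Chernoff's inequality gives
$a_*^2\ge c(N/n')^{2/\nu}$ with probability tending to one. Set
$w_e=n_ka_*^2/(3n'a_e^2)$ on $E$ and $w_e=0$ elsewhere. These weights lie in
$\cW_k$, and they satisfy \eqref{eq:lev} by \eqref{eq:z}. Since $n_k\ge kn_d/d$,
\[
\Phi_k(w)\le\frac{k}{n+n_ka_*^2/6}\le\frac{6d}{n+n_da_*^2},
\]
which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pro:gauss}}]
As in part (I) above, uniform weights give $\cR\le\Ro\le C$. For $w\in\cW_d$, the
bounds \eqref{eq:z} and $d\ge\Lambda$ give $\Phi_d(w)\ge d^2/\tr M(w)\ge cp^2$.
Hence $\cR\asymp1$, and Theorem~\ref{thm:lower} gives $\MM\ge c\Lambda^{-2}$.

For the upper bound, put $s=\sqrt\Lambda/4$. Slabs in $\R^d$ have VC dimension
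$O(d)$, and $d\le\sqrt N$. So with probability tending to one, every slab
$\{x:s\le u\tp x\le s+1\}$ with $\|u\|=1$ contains at least $N^{31/32-o(1)}$ rows.
Fix a design with this property that also satisfies \eqref{eq:z}.

By Theorem~\ref{thm:upper}, the output $\hat\theta$ of Algorithm~\ref{alg:all} is
within distance $N$ of $\beta_0$ with probability $1-o(1)$. Call the points of the
lattice $N^{-2}\mathbb Z^d$ within distance $2N$ of $\hat\theta$
\emph{candidates}. For lattice points $b$ and $b'$ with $D=\|b-b'\|\ge\pi/s^2$,
put
\[
\omega=\frac{\pi}{sD}\le s,\qquad E=\{e:\ s\le x_e\tp(b-b')/D\le s+1\}.
\]
Say that $b$ \emph{beats} $b'$ if $\sum_{e\in E}\cos\{\omega(y_e-x_e\tp b)\}>0$.
Since the shifts are independent of the errors,
\[
\Exp\cos\{\omega(y_e-x_e\tp b)\}
=e^{-\omega^2/2}\,\Exp\cos\{\omega\gamma_e-\omega x_e\tp(b-\beta_0)\}.
\]

Let $b_*$ be a lattice point nearest to $\beta_0$. If $b=b_*$, this expectation
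is at least $e^{-s^2/2}\{1-2p-o(1)\}$. If $b'=b_*$, then
$\omega x_e\tp(b-\beta_0)=\pi+o(1)$ on $E$, and the expectation is at most
$-e^{-s^2/2}\{1-2p-o(1)\}$. By Hoeffding's inequality, a given comparison
involving $b_*$ has the wrong sign with probability at most
$\exp(-c|E|e^{-s^2})\le\exp(-N^{0.9})$ for large $N$. There are at most
$\exp(Cd\Lambda)$ lattice points within distance $3N$ of $\beta_0$. Thus, with
probability $1-o(1)$, the point $b_*$ is a candidate, it beats every candidate at
distance at least $\pi/s^2$, and it is beaten by none of them.

Return any candidate that beats all candidates at distance at least $\pi/s^2$
from it. On the above event such a candidate exists, and it lies within
$\pi/s^2=16\pi/\Lambda$ of $b_*$. Hence $\MM\le C\Lambda^{-2}$.
\end{proof}

\end{document}
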